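# Regularity of the objective and the size of solution sets in set optimization with the Minkowski difference order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Li and Xu (2024) asserted that, under the Minkowski difference order, Lipschitz objectives with convex compact values yield compact and upper semicontinuous solution sets. This assertion is false, and we give sharp results on what regularity does provide. For a strictly $m$-quasiconnected, $\alpha$-Hölder, compact-valued objective on a compact set, the solution set is a point or has positive $\alpha$-dimensional Hausdorff measure. On a segment, for convex compact values in a space of dimension at least two, we characterize the solution sets of strictly $m$-quasiconnected objectives in the continuous, Hölder, Lipschitz and smooth classes. For these objectives and the constraint sets $[0,\lambda]$, Lipschitz continuity guarantees upper semicontinuity on a set of positive measure in every parameter interval. Every $G_\delta$ set of this kind occurs, and no Hölder exponent below one guarantees positive measure. Without quasiconnectedness, in image dimension at least three, every nonempty $G_\delta$ subset of a compact set in $\mathbb R^n$ is the weak solution set of an objective whose support function is quartic in the decision variable. On a segment, degree three does not suffice.

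**Mathematics Subject Classification:** 90C31; 49J53; 28A78

**Keywords:** Set optimization; Minkowski difference; Upper semicontinuity; Lipschitz continuity; Hausdorff measure

## 1 Introduction

In set optimization, decisions are compared through order relations between their sets of outcomes. A basic question is how the solutions respond to a change of the constraints. Xu and Li [1] studied semicontinuity of solution mappings by means of level mappings. Zhang and Huang [2] obtained stability results under local Lipschitz continuity. Chen and Han [3] proved contractibility of solution sets for set less relations under a generalized strict quasiconvexity.

Karaman et al. [4] defined order relations through the Minkowski difference, and Preechasilp and Wangkeeree [5] considered the associated parametric problems. Ansari et al. [6] introduced strict quasiconnectedness for this order and studied convergence of solution sets. Yang, Li and Xu [7] combined that notion with Lipschitz continuity, and Meng [8] considered similar questions for the upper variant of the order.

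Theorem 3.1 of [7] states that weak solution sets are compact and upper semicontinuous when the constraint mapping is continuous with compact values and the objective is Lipschitz with convex compact values. Theorem 3.2 of [7] states the same for minimal solutions under strict $m$-quasiconnectedness. Both statements fail (Example 2.1). The mechanism is familiar from vector optimization, where Pareto sets may be nonclosed [9] and quasiconcave criteria may have disconnected Pareto sets [10].

A counterexample does not show how much of these statements survives, or whether more regularity would restore them. We therefore ask which solution sets actually occur, in the spirit of Komiya's inverse of the maximum theorem [11]. The answers are as follows. The constructions in the first three items need an image space of dimension at least two.

- For strictly $m$-quasiconnected, $\alpha$-Hölder, compact-valued objectives on compact sets, a solution set with more than one point has positive $\alpha$-dimensional measure (Theorem 3.1). Dimension exactly $\alpha$ is attained by solution sets that are dense in a cube of any dimension. For convex-valued $C^1$ objectives, density forces interior points (Theorem 3.4).
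- On a segment, a one-sided thickness condition characterizes the solution sets of strictly $m$-quasiconnected objectives with convex compact values, in each of the classes from continuous to $C^\infty$ (Theorem 3.2).
- For the latter objectives and the constraints $[0,\lambda]$, we obtain the optimal lower bound for the set of parameters of upper semicontinuity. Among Hölder exponents, only the Lipschitz exponent forces this set to have positive measure (Theorem 3.3).
- Without quasiconnectedness, in image dimension at least three, quartic objectives already produce all nonempty $G_\delta$ subsets of a compact set in $\mathbb R^n$ as weak solution sets. Cubic objectives on a segment do not (Theorem 3.5).

We know of no earlier measure bound or regularity-dependent characterization for this order. Section 2 collects the definitions and the basic construction, and Section 3 proves the theorems.

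## 2 Preliminaries

Let $X$ and $Y\ne\{0\}$ be real normed spaces. Let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior, and fix $e\in\operatorname{int}K$. We write $|\cdot|$ for the Euclidean norm, $d_H$ for the Hausdorff distance and $\mathcal H^\alpha$ for Hausdorff measure. The support function of $A$ is $h_A(\ell)=\sup_A\ell$, $\ell\in Y^*$.

For nonempty sets, the relations of [4] used in [7] can be written as
$$A\preceq B\iff B-k\subseteq A\ \text{ for some }k\in K,$$
$$A\ll B\iff B-k\subseteq A\ \text{ for some }k\in\operatorname{int}K.$$
Both are transitive, and composing $\preceq$ with $\ll$ in either order gives $\ll$. We consider
$$\text{(SOP)}\qquad \min F(x)\quad\text{s.t. }x\in S.$$
*Throughout, feasible sets are nonempty and compact, and objectives are $d_H$-continuous with nonempty compact values.*

**Definition 2.1** [4] A point $x\in S$ is *$m$-minimal* if no $y\in S$ satisfies $F(y)\preceq F(x)$ and $F(y)\neq F(x)$. It is *weakly $m$-minimal* if no $y\in S$ satisfies $F(y)\ll F(x)$. These points form the sets $E_m(S)$ and $W_m(S)$.

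Replacing $S$ by $S(\lambda)$ gives the parametric problem (PSOP), with solution mappings $E_m(\lambda)$ and $W_m(\lambda)$. Such a mapping is *upper semicontinuous* (u.s.c.) at $\lambda$ if each open set containing its value at $\lambda$ contains its values at all nearby parameters.

**Definition 2.2** [6] The objective $F$ is *strictly $m$-quasiconnected* on an arcwise connected set $S$ if the following holds. Whenever $x\ne y$ in $S$ and $\emptyset\ne A\subsetneq Y$ satisfy $F(x)\preceq A$ and $F(y)\preceq A$, some continuous path $\varphi:[0,1]\to S$ from $x$ to $y$ has $F(\varphi(t))\ll A$ for $0<t<1$.

**Definition 2.3** Every objective is of class $C^0$. For $0<\alpha\le1$, it is of class $C^{0,\alpha}$ if $d_H(F(x),F(y))\le L\|x-y\|^\alpha$ for some $L$.

Now let $S\subseteq\mathbb R^n$ and let $F$ have convex values. For $1\le r\le\infty$, $F$ is of class $C^r$ if each function $x\mapsto h_{F(x)}(\ell)$ is $C^r$ on $\operatorname{int}S$. It is *polynomial of degree at most $r$* if each of these functions agrees on $S$ with a polynomial of degree at most $r$.

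The letter $\mathcal R$ denotes any of the classes $C^0$, $C^{0,\alpha}$, $C^r$.

*Remark 2.1* The weak local $-K$-Lipschitz condition in [7] follows from Lipschitz continuity, because $0\in-K$. Thus a Lipschitz objective meets both continuity hypotheses of [7, Theorems 3.1 and 3.2].

*Example 2.1* Let $X=Y=\mathbb R$, $K=\mathbb R_+$, $S(\lambda)=[0,\lambda]$ and $F(x)=[x,x+w(x)]$, where $w(x)=\max\{x,1/2\}$. Then $F(x)\preceq A$ exactly when $x\le\inf A$ and $\operatorname{diam}A\le w(x)$. For $\ll$, the first inequality becomes strict. Hence $F$ is Lipschitz and strictly $m$-quasiconnected on every segment, and
$$E_m(\lambda)=W_m(\lambda)=\{0\}\cup(1/2,\lambda].$$
This set is not compact for $\lambda>1/2$, and the mapping is not u.s.c. at $1/2$. So [7, Theorems 3.1 and 3.2] fail. The gap lies in the proof of [7, Proposition 2.2]: the number $\epsilon$ in formula (4) there depends on $r$, but is later kept fixed as $r\to0$.

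For nonempty compact $A,B\subseteq Y$, put
$$\tau(A)=\min\{t:te\in A+K\},\qquad \Delta(A,B)=\inf_{k\in K}\sup_{b\in B}\operatorname{dist}(b-k,A).$$
The first is a form of the Gerstewitz functional [12]. For related distance scalarizations, see [13].

**Lemma 2.1**

(i) *The function $\tau$ is Lipschitz for $d_H$, and $\tau(\{te\})=t$. We have $A\preceq\{te\}$ if and only if $\tau(A)\le t$. If $A\ll B$, then $\tau(A)<\tau(B)$.*

(ii) *The function $\Delta$ is $1$-Lipschitz in each variable. We have $\Delta(A,B)=0$ if and only if $A\preceq B$. If $A'\preceq A$, then $\Delta(A',B)\le\Delta(A,B)$.*

*Proof* (i) Pointedness gives $\tau(\{te\})=t$. If $K$ contains the closed ball of radius $r$ about $e$, then $\tau(A)\le\tau(B)+d_H(A,B)/r$. So $\tau$ is finite and Lipschitz, and the minimum is attained because $A+K$ is closed. The equivalence follows from the definitions. If $B-k\subseteq A$ with $k\in\operatorname{int}K$, then $k-se\in K$ for some $s>0$, and $\tau(A)\le\tau(B)-s$.

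(ii) The Lipschitz property follows from the triangle inequality. If $\Delta(A,B)=0$, compactness of $A$ gives a minimizing sequence converging to some $k\in K$, and then $B-k\subseteq A$. The converse is clear. Finally, $A-k'\subseteq A'$ implies $\operatorname{dist}(b-k-k',A')\le\operatorname{dist}(b-k,A)$. □

Write $a=\tau\circ F$. Call $Z\subseteq S$ a *lower set* if $z\in Z$, $y\in S$ and $F(y)\ll F(z)$ imply $y\in Z$.

**Lemma 2.2**

(i) *Every minimizer of $a$ on a lower set belongs to $W_m(S)$. The set $W_m(S)$ is a nonempty $G_\delta$ set.*

(ii) *Let $F$ be strictly $m$-quasiconnected on $S$. Then $a$ has exactly one local minimizer $x_0$ on $S$, which we call the centre. For $x\in S$, the following are equivalent:*

- (a) $x\notin W_m(S)$;
- (b) $x\notin E_m(S)$;
- (c) *$F(y)\preceq F(x)$ for some $y\in S\setminus\{x\}$;*
- (d) *$F(y)\ll F(x)$ for points $y\in S$ arbitrarily close to $x$.*

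*Proof* (i) The first assertion follows from Lemma 2.1(i). Applied to $S$, it shows that $W_m(S)\neq\emptyset$. The complement of $W_m(S)$ in $S$ is the union over $i\ge1$ of the closed sets
$$\{x\in S:\ \min_{y\in S}\Delta(F(y),F(x)-e/i)=0\}.$$

(ii) Let $x_0$ minimize $a$, and let $x\ne x_0$. Apply Definition 2.2 to $x$, $x_0$ and $A=\{a(x)e\}$. This gives points arbitrarily close to $x$ at which $a<a(x)$, so $x$ is not a local minimizer.

Lemma 2.1(i) gives (a)⇒(b). Definition 2.2 with $A=F(x)$ gives (c)⇒(d). The implications (b)⇒(c) and (d)⇒(a) are immediate. □

The equality $E_m(S)=W_m(S)$ in (ii) is due to [6]. The next lemma is a cone version of the usual dual test for containment of a translate; compare [14]. Put $K^-=\{\ell\in Y^*:\ell\le0\text{ on }K\}$. Let $\Gamma$ consist of all finite sums
$$\gamma(A)=\sum_i h_A(\ell_i)\qquad\text{with }\sum_i\ell_i\in K^-.$$

**Lemma 2.3** *For nonempty convex compact sets, $A\preceq B$ if and only if $\gamma(A)\ge\gamma(B)$ for all $\gamma\in\Gamma$.*

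*Proof* For necessity, sum the inequalities $h_B(\ell_i)-\ell_i(k)\le h_A(\ell_i)$.

For sufficiency, put $q=h_A-h_B$ and
$$p(\ell)=\inf\Big\{\sum_iq(\ell_i):\ \sum_i\ell_i-\ell\in K^-\Big\}.$$
The hypothesis gives $-q(-\ell)\le p(\ell)\le q(\ell)$. Thus $p$ is finite and sublinear. By the Hahn–Banach theorem, there is a linear functional $v\le p$ on $Y^*$.

For $b\in B$, we have $v(\ell)+\ell(b)\le h_A(\ell)$ for all $\ell$. The set $A$ is convex and compact in the algebraic dual of $Y^*$ with the topology of pointwise convergence. Separation therefore gives $v+b\in A$. Hence $v\in Y$ and $B+v\subseteq A$. For $\ell\in K^-$, we have $\ell(-v)\le p(-\ell)\le q(0)=0$, so $-v\in K$. □

All our constructions use one family of planar bodies. Fix nonzero smooth functions $\beta_j\ge0$ of the angle $\theta$, with pairwise disjoint supports in $(\pi/6,\pi/3)$ and $\sum_j\|\beta_j\|_{C^2}\le1/4$. For $c\in[-1,1]^{\mathbb N}$, put
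$$h_c=1+\sum_jc_j\beta_j .$$
Since $h_c+h_c''>0$, there is a convex body $D_c\subseteq\mathbb R^2$ whose support function at $(\cos\theta,\sin\theta)$ is $h_c(\theta)$. With coordinatewise order and minimum, disjointness of the supports gives
$$D_c\subseteq D_{c'}\iff c\le c',\qquad D_c\cap D_{c'}=D_{c\wedge c'}.\tag{1}$$

As $\theta$ runs from $0$ to $\pi/2$, the support point of $D_c$ moves from $(1,0)$ to $(0,1)$, monotonically in each coordinate. The convex set $B_c=D_c\cap\mathbb R^2_+$ lies in $[0,1]^2$ and contains $0$, $(1,0)$ and $(0,1)$. Consequently,
$$0\le v'\le v\in B_c\ \Rightarrow\ v'\in B_c,\qquad h_{B_c}(u)=h_{D_c}(u^+),\tag{2}$$
where $u^+$ is the coordinatewise positive part. In particular, (1) also holds for the sets $B_c$.

**Proposition 2.1** *Let $\dim Y\ge2$ and $x_0\in\mathbb R^n$. Let $g_j:\mathbb R^n\to[0,\infty)$, $j\in\mathbb N$, be compactly supported quasiconcave functions of class $\mathcal R$. Then there is a mapping $F$ with convex compact values which is of class $\mathcal R$ and strictly $m$-quasiconnected on every compact convex set, satisfies $a(x)=|x-x_0|^2$, and has the property*
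$$F(y)\ll F(x)\iff |y-x_0|<|x-x_0|\ \text{ and }\ g_j(y)\ge g_j(x)\text{ for all }j.\tag{3}$$

*Proof* Multiply the $g_j$ by positive constants so that $g_j\le2^{-j}$. Depending on $\mathcal R$, we also make the Hölder constant of $g_j$, or its $C^{\min\{j,r\}}$ norm, at most $2^{-j}$.

Choose a two-dimensional subspace $Y_0$ containing $e$. The cone $K\cap Y_0$ is closed and pointed, and has interior in $Y_0$. We may therefore identify $(Y_0,K\cap Y_0)$ with $(\mathbb R^2,\mathbb R^2_+)$. Put $g=(g_j)$ and
$$F(x)=|x-x_0|^2e+B_{g(x)}.$$
By (2) and the formula for $h_c$, this mapping is of class $\mathcal R$ on bounded sets. Since $B_c+K=K$, we have $a(x)=|x-x_0|^2$.

Suppose that some value of $F$ contains a translate of a nonempty set $A$. Then we can write $A=p+A_0$, where $p\in Y$, $A_0\subseteq\mathbb R^2_+$, and both coordinates have infimum $0$ on $A_0$. We claim that, for every $x$,
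$$F(x)\preceq A\iff A_0\subseteq B_{g(x)}\ \text{ and }\ p-a(x)e\in K,\tag{4}$$
and that the same holds with $\ll$ and $\operatorname{int}K$.

Indeed, let $A-k\subseteq F(x)$ and put $q=p-k-a(x)e$. Then $q+A_0\subseteq B_{g(x)}$, so $q\in\mathbb R^2_+\subseteq K$. By (2), $A_0\subseteq B_{g(x)}$. Moreover, $p-a(x)e=k+q$ belongs to $K$, or to $\operatorname{int}K$, if $k$ does. For the converse, take $k=p-a(x)e$.

The strict form of (4), applied to the values of $F$, gives (3). Finally, let $F(x)\preceq A$ and $F(y)\preceq A$ with $x\ne y$, and let $z$ lie in the open segment between $x$ and $y$. By (1) and quasiconcavity,
$$A_0\subseteq B_{g(x)\wedge g(y)}\subseteq B_{g(z)}.$$
Also $a(z)<\max\{a(x),a(y)\}$, so $p-a(z)e\in\operatorname{int}K$. Hence $F(z)\ll A$. □

## 3 Solution sets and stability of (PSOP)

We begin with the lower bound. It requires neither convex values nor finite dimension.

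**Theorem 3.1** *Let $F$ be strictly $m$-quasiconnected on a compact set $S\subseteq X$, with centre $x_0$. Let $x\in E_m(S)\setminus\{x_0\}$, and let $U$ be an open neighborhood of $x$. Then*
$$Z=\{z\in E_m(S)\cap U:\ a(z)<a(x)\}$$
*is uncountable. If $F$ is of class $C^{0,\alpha}$, then $\mathcal H^\alpha(Z)>0$.*

*Proof* Put $g(z)=\Delta(F(z),F(x))$. By Lemmas 2.1 and 2.2, $g$ is continuous and vanishes exactly at $x$. Its minimum $\eta$ on $(S\setminus U)\cup\{x_0\}$ is therefore positive.

Fix $t\in(0,\eta)$. The set $\{z\in S:g(z)\le t\}$ is a compact lower set which contains $x$ and lies in $U\setminus\{x_0\}$. Every minimizer $z_t$ of $a$ on this set belongs to $E_m(S)$. It also satisfies $g(z_t)=t$, since otherwise it would be a local minimizer of $a$ on $S$ different from $x_0$. In particular, $x$ is not such a minimizer, so $a(z_t)<a(x)$.

Thus $g(Z)\supseteq(0,\eta)$, and $Z$ is uncountable. If $F$ is $\alpha$-Hölder with constant $L$, so is $g$. Every countable cover of $Z$ by sets $Z_i$ then satisfies $\eta\le L\sum_i(\operatorname{diam}Z_i)^\alpha$. Hence $\mathcal H^\alpha(Z)>0$. □

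On a segment, this bound has an exact converse.

**Definition 3.1** A set $Z\subseteq\mathbb R$ is *$\mathcal R$-thick* if it satisfies the corresponding condition below.

| Class $\mathcal R$ | Condition on $Z$ |
|---|---|
| $C^0$ | $Z$ is uncountable |
| $C^{0,\alpha}$, $0<\alpha\le1$ | $\mathcal H^\alpha(Z)>0$ |
| $C^r$, $1\le r\le\infty$ | $Z$ has an interior point |

**Theorem 3.2** *Let $\dim Y\ge2$ and $E\subseteq[0,1]$. The following are equivalent.*

(i) *$E=E_m([0,1])$ for some strictly $m$-quasiconnected objective of class $\mathcal R$ with convex compact values.*

(ii) *$E$ is a $G_\delta$ set, and some $x_0\in E$ has the following property: if $x\in E\setminus\{x_0\}$ and $y$ lies strictly between $x_0$ and $x$, then the part of $E$ strictly between $y$ and $x$ is $\mathcal R$-thick.*

*In both directions, $x_0$ can be taken to be the centre. The implication* (i)⇒(ii) *also holds when $\dim Y=1$.*

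*Proof* (i)⇒(ii). By Lemma 2.2, $E$ is a $G_\delta$ set containing the centre $x_0$. A path in $[0,1]$ passes through every point between its ends, so segments can be used in Definition 2.2. Testing with the sets $\{te\}$ shows that $a$ decreases strictly on $[0,x_0]$ and increases strictly on $[x_0,1]$. For $z>x_0$, Lemma 2.2 now gives
$$z\notin E\iff F(y)\ll F(z)\text{ for points }y<z\text{ arbitrarily close to }z.\tag{5}$$
The mirror statement holds for $z<x_0$.

By symmetry, it suffices to consider $x_0<y<x\in E$. For $C^0$ and $C^{0,\alpha}$, apply Theorem 3.1 with $U=(y,\infty)$. For $C^r$, note that $F(y)\npreceq F(x)$. Lemma 2.3 gives $\gamma\in\Gamma$ such that $f=\gamma\circ F$ satisfies $f(y)<f(x)$. Then $f'>0$ on some open interval $J\subseteq(y,x)$. By (5) and Lemma 2.3, $J\subseteq E$.

(ii)⇒(i). We construct functions for Proposition 2.1.

*Step 1: ramps.* Every bounded $\mathcal R$-thick Borel set $Z$ contains the compact support of a probability measure whose distribution function is of class $\mathcal R$.

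- For $C^0$, use a nonatomic measure on a Cantor subset of $Z$, which exists by the perfect set theorem.
- For $C^{0,\alpha}$, use Frostman's lemma [15, Theorem 8.8]: a Borel set with positive $\mathcal H^\alpha$ measure contains the compact support of a nonzero finite measure giving mass at most $\rho^\alpha$ to each ball of radius $\rho$.
- For $C^r$, use a smooth density supported in an interval contained in $Z$.

Call such a distribution function a *ramp for $Z$*. It is nondecreasing, passes from $0$ to $1$, and is locally constant outside a compact subset of $Z$.

*Step 2: bumps.* Let $Q=(s,t]$ meet $E$, where $s\ge x_0$, and put $Q^*=(s,2t-s)$. By (ii), $Q\cap E$ has no least element. Choose $z_1>z_2>\cdots$ in $Q\cap E$ converging to $\sigma=\inf(Q\cap E)$. Let $\psi_i$ be a ramp for the thick set $E\cap(z_{i+1},z_i)$.

For sufficiently rapidly decreasing $\varepsilon_i>0$, the function $\psi=\sum_i\varepsilon_i\psi_i$ is of class $\mathcal R$. It is nondecreasing, vanishes on $(-\infty,\sigma]$, is positive on $(\sigma,\infty)$, and is constant on $[t,\infty)$. It is also locally constant at each point of $(\sigma,\infty)\setminus E$, since near such a point all but finitely many $\psi_i$ equal $1$.

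Take a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,t]$ and to $0$ on $[2t-s,\infty)$. Then $g_Q=\chi\psi$ is quasiconcave, is of class $\mathcal R$, and has two further properties:

(P1) $g_Q>0$ on $Q\cap E$, and $g_Q=0$ outside $Q^*$.

(P2) For each $x\notin E$, $g_Q$ is nonincreasing on $[x-\delta,x]$ for some $\delta>0$.

*Step 3: choice of intervals.* Write $E=\bigcap_{i\ge1}U_i$ with decreasing open sets $U_i\subseteq\mathbb R$. Consider the dyadic intervals
$$Q=x_0+(k2^{-l},(k+1)2^{-l}],\qquad k,l\ge0.$$
Let $\mathcal Q_i$ consist of the maximal ones among those that meet $E$, have length at most $2^{-i}$, and satisfy $Q^*\subseteq U_i$. Each family $\mathcal Q_i$ covers $E\cap(x_0,1]$.

For fixed $i$, a point $x$ belongs to $Q^*$ for only finitely many $Q\in\mathcal Q_i$. Indeed, if it belongs to one of them, then $x\in U_i$. Were $Q$ sufficiently short, its dyadic parent would also satisfy the three conditions, contradicting maximality. So the lengths in question are bounded below, which gives finiteness.

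A point $x\notin E$ lies in only finitely many $U_i$. It therefore belongs to $Q^*$ for only finitely many $Q\in\bigcup_i\mathcal Q_i$.

Let $(g_j)$ list the functions $g_Q$, $Q\in\bigcup_i\mathcal Q_i$, together with those obtained by the mirror construction to the left of $x_0$. Add zero functions if necessary, and let $F$ be given by Proposition 2.1.

*Step 4: the solution set.* By (3), $x_0$ is a solution. By symmetry, consider $x>x_0$.

If $x\notin E$, only finitely many $g_j$ are positive at $x$, and each of these satisfies (P2). For $y\in(x_0,x)$ close to $x$, we thus have $g_j(y)\ge g_j(x)$ for all $j$. By (3), $x$ is not a solution.

If $x\in E$ and $y\ne x$, choose $i$ with $2^{1-i}<|x-y|$ and $Q\in\mathcal Q_i$ containing $x$. By (P1), $g_Q(y)=0<g_Q(x)$. Hence $F(y)\not\ll F(x)$, and $x$ is a solution. □

*Example 3.1* Consider objectives as in Theorem 3.2. The irrational numbers in $[0,1]$, together with $0$, form the solution set of a Lipschitz objective but of no $C^1$ objective. The ternary Cantor set without the right endpoints of its gaps is the solution set of a $C^{0,\alpha}$ objective exactly when $\alpha\le\log2/\log3$. The only compact solution sets are points and closed intervals, since (ii) excludes the endpoint of a gap that is farther from $x_0$.

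We now determine how much upper semicontinuity remains when one endpoint of the segment moves.

**Theorem 3.3** *Let $S(\lambda)=[0,\lambda]$ for $0<\lambda<1$. For an objective $F$ on $[0,1]$, let $T(F)\subseteq(0,1)$ be the set of parameters at which $E_m(\cdot)$ is u.s.c.*

(i) *If $F$ is strictly $m$-quasiconnected on $[0,1]$, is of class $\mathcal R$ and has convex compact values, then $T(F)\cap J$ is $\mathcal R$-thick for every nonempty open interval $J\subseteq(0,1)$.*

(ii) *If $\dim Y\ge2$, every $G_\delta$ set $T\subseteq(0,1)$ with this thickness property equals $T(F)$ for such an objective.*

*Proof* (i) Let $E=E_m([0,1])$, with centre $x_0$. Since segments serve as paths, $F$ is strictly $m$-quasiconnected on each $S(\lambda)$. By (5) and its mirror statement,
$$E_m(\lambda)=W_m(\lambda)=\begin{cases}(E\cap[0,\lambda])\cup\{\lambda\},&\lambda<x_0,\\ E\cap[0,\lambda],&\lambda\ge x_0.\end{cases}\tag{6}$$
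Thus $E_m(\lambda')\subseteq E_m(\lambda)\cup[\lambda-\delta,\lambda+\delta]$ whenever $|\lambda'-\lambda|\le\delta$. The mapping is therefore u.s.c. whenever $\lambda\in E_m(\lambda)$, that is, whenever $\lambda<x_0$ or $\lambda\in E$.

If $J$ meets $(0,x_0)$, then $T(F)\cap J$ contains an interval. Otherwise $J\subseteq(x_0,1)$. If $J$ then misses $E$, the mapping is constant on $J$. If $J$ meets $E$, the subset $E\cap J$ of $T(F)$ is thick by Theorem 3.2.

(ii) Apply Theorem 3.2 to $E=T\cup\{0\}$ with $x_0=0$. The preceding argument gives $T\subseteq T(F)$. If $\lambda\notin T$, the open set $(-\infty,\lambda)$ contains $E_m(\lambda)$. Since $T$ is dense, it contains no $E_m(\lambda')$ with $\lambda'>\lambda$. Hence $\lambda\notin T(F)$. □

*Example 3.2* In the setting of Theorem 3.3, a Lipschitz objective gives upper semicontinuity on a set of positive measure in every interval. This set can have arbitrarily small measure and empty interior: take for $T$ the irrational points of a dense open set of small measure.

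For $\alpha<1$, upper semicontinuity can fail almost everywhere. Place a Lebesgue null set of Hausdorff dimension one in each rational interval, and let $T$ be a null $G_\delta$ set containing their union.

Next we show that the exponent in Theorem 3.1 cannot be raised in any dimension, even for dense solution sets, and that $C^1$ objectives behave differently.

**Theorem 3.4**

(i) *Let $\dim Y\ge2$, $0<\alpha\le1$ and $S=[-1,1]^n$. Some strictly $m$-quasiconnected $C^{0,\alpha}$ objective with convex compact values has a solution set that is dense in $S$ and has Hausdorff dimension $\alpha$.*

(ii) *Let $S\subseteq\mathbb R^n$ be compact, and let $F$ be a strictly $m$-quasiconnected $C^1$ objective with convex compact values. Then the boundary of $E_m(S)$ is nowhere dense in $\mathbb R^n$.*

*Proof* (i) Take a compact nowhere dense set $P\subseteq[1/2,1]$ with $0<\mathcal H^\alpha(P)<\infty$, and an $\alpha$-Hölder ramp $\psi$ for $P$. Let $(O_j)$ be a base of nonempty open sets for $\operatorname{int}S\setminus\{0\}$.

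Inductively choose closed balls $V_j\subseteq O_j$, with centres $b_j$ and radii $0<r_j\le2^{-j}$, on which $g_1,\dots,g_{j-1}$ are constant, and put
$$g_j(x)=1-\psi(|x-b_j|/r_j).$$
The choice is possible because each earlier function is locally constant on a dense open set. Each $g_j$ is quasiconcave, is $\alpha$-Hölder and vanishes outside $V_j$. Apply Proposition 2.1 with $x_0=0$, and write $E=E_m(S)$.

By (3), $\{g_j=1\}$ is a nonempty compact lower set in $O_j$. It contains a solution by Lemma 2.2, so $E$ is dense.

The points lying in infinitely many $V_j$ form a set of dimension zero, because $\sum_jr_j^s<\infty$ for every $s>0$. Let $x\in E\setminus\{0\}$ lie in only finitely many $V_j$. Some $g_j(x)$ is positive, since otherwise $F(0)\ll F(x)$. Take the largest such $j$.

The set $\{g_j\ge g_j(x)\}$ is a closed ball in $V_j$ with centre $b_j$ and radius $r_j\rho$. Here $\rho\in P$, since $\psi$ is not locally constant at $\rho$. Every $y$ in this ball satisfies $g_i(y)\ge g_i(x)$ for all $i$: the earlier functions are constant on $V_j$, and the later ones vanish at $x$. By (3), $x$ is the point of the ball nearest to $0$, so
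$$x=b_j-r_j\rho\,b_j/|b_j|.$$
Thus $E$ is covered by a set of dimension zero and countably many similar copies of $P$. Its dimension is at most $\alpha$, and Theorem 3.1 gives equality.

(ii) Suppose that $E=E_m(S)$ is dense in a nonempty open set $O\subseteq\mathbb R^n$, so that $O\subseteq\operatorname{int}S$. It suffices to show that $E\cap O$ has an interior point. Put $\mathcal F=\{\gamma\circ F:\gamma\in\Gamma\}$ and
$$C(z)=\{v:\langle\nabla f(z),v\rangle\ge0\text{ for all }f\in\mathcal F\},\qquad z\in O.$$
This cone-valued mapping has closed graph.

Suppose first that $C(x)=\{0\}$ for some $x\in O$. Compactness of the unit sphere gives $C(z)=\{0\}$ for all $z$ near $x$. If such a point $z$ were outside $E$, Lemmas 2.2 and 2.3 would give $z_i\to z$, $z_i\ne z$, with $f(z_i)\ge f(z)$ for all $f\in\mathcal F$. A cluster point of $(z_i-z)/|z_i-z|$ would be a unit vector in $C(z)$. Hence $x\in\operatorname{int}E$.

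It remains to rule out that $C(z)\neq\{0\}$ throughout $O$. Choose $x\in O$ at which $V(z)=\operatorname{span}\{\nabla f(z):f\in\mathcal F\}$ has maximal dimension $d$. There are $f_1,\dots,f_d\in\mathcal F$ whose gradients form a basis of $V(z)$ for all $z$ near $x$.

If $d<n$, there is a continuous nonvanishing vector field orthogonal to $V(z)$ near $x$. Peano's theorem gives a nonconstant curve from each nearby point along which every $f\in\mathcal F$ is constant.

If $d=n$, put
$$\Phi(z)=\Big\{v\in C(z):\ \sum_{i=1}^n\langle\nabla f_i(z),v\rangle=1\Big\}.$$
Near $x$, these sets are nonempty and convex. They are locally uniformly bounded, because $0\le\langle\nabla f_i(z),v\rangle\le1$ on them. The graph of $\Phi$ is closed, so $\Phi$ is u.s.c. A differential inclusion in $\mathbb R^n$ whose right-hand side is u.s.c. with nonempty convex compact values has a local absolutely continuous solution from each initial point [16, Sect. 2.1, Theorem 3]. Along a solution of $\dot\xi\in\Phi(\xi)$, all $f\in\mathcal F$ are nondecreasing and $\sum_if_i$ increases strictly.

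In either case, each $z$ near $x$ admits $y\ne z$ with $f(y)\ge f(z)$ for all $f\in\mathcal F$. Lemmas 2.3 and 2.2 give $z\notin E$, contradicting density. □

Finally, we drop quasiconnectedness, as in [7, Theorem 3.1]. In image dimension at least three, the necessary condition in Lemma 2.2(i) is then the only restriction, even for polynomial objectives.

**Theorem 3.5**

(i) *Let $\dim Y\ge3$, let $S\subseteq\mathbb R^n$ be compact, and let $G\subseteq S$ be a $G_\delta$ set containing a point $x_0$. There is a Lipschitz objective with convex compact values, polynomial of degree at most four on a ball containing $S$, such that*
$$W_m(S')=G\cap S'\qquad\text{for every compact }S'\text{ with }x_0\in S'\subseteq S.$$

(ii) *For any $Y$, no polynomial objective of degree at most three has $W_m([0,1])=(0,1)\setminus\{1/2\}$.*

*Proof* (i) After rescaling, $S$ lies in an open ball $\Omega$ of diameter one. Write $S\setminus G=\bigcup_{i\ge1}Z_i$ with increasing compact sets. Enumerate all triples $(b_j,r_j,i_j)$ with
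$$b_j\in\Omega\cap\mathbb Q^n,\quad r_j\in(0,1)\cap\mathbb Q,\quad i_j\ge1,\quad \operatorname{dist}(b_j,Z_{i_j})\ge r_j,$$
where the distance to the empty set is infinite. For $x\in\Omega$ and $t\in[0,1]$, define $p(x),q(t)\in[-1,1]^{\mathbb N}$ by
$$p_j(x)=-|x-b_j|^2,\qquad q_j(t)=r_j^2(1/i_j-t).$$
We claim that, for $x\in S$,
$$x\notin G\iff p(x)\le q(t)\text{ for some }t\in(0,1].\tag{7}$$

If $x\in Z_i$, take $t=1/i$. For $i_j\le i$, we have $p_j(x)\le0\le q_j(t)$. For $i_j>i$, we have $p_j(x)\le-r_j^2\le q_j(t)$.

Conversely, let $x\in G$ and $t\in(0,1]$. Fix $i>2/t$ and a rational $r\in(0,1)$ with $r<\operatorname{dist}(x,Z_i)$. Some triple has $i_j=i$, $r_j=r$ and $|x-b_j|^2<r^2t/2$. Then $q_j(t)<-r^2t/2<p_j(x)$. This proves (7).

Identify a three-dimensional subspace of $Y$ containing $e$ with $\mathbb R^2\times\mathbb R$, so that $e=(0,0,1)$. Put
$$A=\bigcup_{0\le t\le1}D_{q(t)}\times\{-t\},\qquad H(x)=D_{p(x)}\times\{0\}.$$
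Since $q$ and $c\mapsto h_c$ are affine, $A$ is the convex hull of its top and bottom sections. It is thus convex and compact. Also $H(x)\subseteq A$, because $p(x)\le0\le q(0)$.

If $H(x)-k\subseteq A$, then $k=(w,t)$ with $t\in[0,1]$ and $D_{p(x)}-w\subseteq D_{q(t)}$. Both bodies $D_{p(x)}$ and $D_{q(t)}$ have support value $1$ in the four coordinate directions, so $w=0$ and $k=te$. By (1) and (7),
$$A\ll H(x)\iff x\notin G\qquad(x\in S).\tag{8}$$

Now set $\rho(x)=|x-x_0|^2$ and
$$F(x)=(1-\rho(x))A+\rho(x)H(x).$$
The support function of $F(x)$ is polynomial in $x$ of degree at most four, with coefficients bounded on the dual unit ball. Hence $F$ is Lipschitz on $\Omega$. Moreover, $F(x)\subseteq A=F(x_0)$.

For $x\ne x_0$, comparison of support functions shows that $F(x)-k\subseteq A$ if and only if $H(x)-k/\rho(x)\subseteq A$. By (8), $F(x_0)\ll F(x)$ exactly when $x\in S\setminus G$. This remains true at $x=x_0$, since $A\not\ll A$. Finally, $F(y)\ll F(x)$ implies $F(x_0)\ll F(x)$, because $F(y)\subseteq F(x_0)$. This proves (i).

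(ii) Suppose that such an objective exists. Write $h_{F(x)}=h_0+xh_1+x^2h_2+x^3h_3$, put $M(x)=(x,x^2,x^3)$, and define
$$C=\Big\{c\in\mathbb R^3:\ \text{some }k\in\operatorname{int}K\text{ satisfies }\sum_{i=1}^3c_ih_i(\ell)\le\ell(k)\text{ for all }\ell\in Y^*\Big\}.$$
This set is closed under sums and positive multiples, and
$$F(v)\ll F(u)\iff M(u)-M(v)\in C.$$

If $F(v)\ll F(u)$, then $v$ can be replaced by a weak solution: apply Lemma 2.2(i) to the compact lower set $\{z:F(z)\preceq F(v)\}$. Hence there are $y,y'\in(0,1)\setminus\{1/2\}$ with
$$c=M(1/2)-M(y)\in C,\qquad c'=M(0)-M(y')\in C.$$

The map $(s,u,v)\mapsto s(M(u)-M(v))$ has invertible derivative at $(1,1/2,y)$. Otherwise some nonconstant polynomial of degree at most three would have equal values and zero derivatives at $1/2$ and $y$, contrary to Rolle's theorem. For small $\varepsilon\ge0$, we can therefore write
$$c+\varepsilon c'=s_\varepsilon\big(M(u_\varepsilon)-M(v_\varepsilon)\big),$$
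with continuous $s_\varepsilon>0$ and $u_\varepsilon,v_\varepsilon\in(0,1)$, starting from $(1,1/2,y)$.

The left side belongs to $C$, so $u_\varepsilon$ is not a weak solution. Thus $u_\varepsilon=1/2$, and $M(v_\varepsilon)\in M(1/2)+\operatorname{span}\{c,c'\}$. A plane meets the curve $M$ in at most three points, so continuity gives $v_\varepsilon=y$. Consequently, the nonzero vectors $c$ and $c'$ are parallel. But
$$M(u)-M(v)=(u-v)\big(1,\ u+v,\ (u+v)^2-uv\big),$$
so the direction of a chord determines its pair of endpoints. We obtain $\{0,y'\}=\{1/2,y\}$, which is impossible. □

*Remark 3.1* Take any dense $G_\delta$ set $T\subseteq(0,1)$, and apply Theorem 3.5(i) with $G=T\cup\{0\}$ and $x_0=0$. For $S(\lambda)=[0,\lambda]$, the argument of Theorem 3.3 shows that $W_m(\cdot)$ is u.s.c. exactly on $T$. Under the hypotheses of [7, Theorem 3.1], upper semicontinuity can therefore fail almost everywhere, even for a quartic objective.

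*Remark 3.2* Theorem 3.3(i) does not extend to two moving endpoints. Split $(0,1)$ into two Borel sets, each of positive measure in every interval, and enlarge them by null sets to $G_\delta$ sets $T_1,T_2\subseteq(0,1)$. For $\dim Y\ge2$, Theorem 3.2, rescaled to $[-1,1]$, realizes $\{0\}\cup T_1\cup(-T_2)$ by a Lipschitz objective with centre $0$. For $S(\lambda)=[-\lambda,\lambda]$, the argument of Theorem 3.3(ii) shows that upper semicontinuity fails outside the null set $T_1\cap T_2$.

*Remark 3.3* The assumption $\dim Y\ge2$ in Theorem 3.2 is necessary. For $Y=\mathbb R$, let $w(x)$ be the length of $F(x)$. By (5), a point $x>x_0$ is a solution exactly when $w(y)<w(x)$ for all $y\in[x_0,x)$. This property passes to increasing limits, and the mirror statement holds to the left of $x_0$. So the first set in Example 3.1 cannot occur.

*Remark 3.4* Several devices above are classical. The proof of Theorem 3.1 adapts the $\varepsilon$-constraint method [17]. The sets $B_c$ are of the anti-blocking type studied in [18], and the families $\mathcal Q_i$ are Whitney-type decompositions.

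*Remark 3.5* Our exact characterization under strict $m$-quasiconnectedness is limited to segments. We do not decide whether polynomial objectives realize all nonempty $G_\delta$ sets when $\dim Y=2$. The lower semicontinuity statements [7, Theorems 3.3 and 3.4] are not addressed here.

## References

1. Xu, Y.D., Li, S.J.: On the solution continuity of parametric set optimization problems. Math. Methods Oper. Res. **84**, 223–237 (2016)
2. Zhang, C.L., Huang, N.: Well-posedness and stability in set optimization with applications. Positivity **25**, 1153–1173 (2021)
3. Chen, B., Han, Y.: Contractibility of the solution sets for set optimization problems. arXiv:2311.15185 (2023)
4. Karaman, E., Soyertem, M., Güvenç, I.A., Tozkan, D., Küçük, M., Küçük, Y.: Partial order relations on family of sets and scalarizations for set optimization. Positivity **22**, 783–802 (2018)
5. Preechasilp, P., Wangkeeree, R.: A note on semicontinuity of the solution mapping for parametric set optimization problems. Optim. Lett. **13**, 1085–1094 (2019)
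6. Ansari, Q.H., Hussain, N., Sharma, P.K.: Convergence of the solution sets for set optimization problems. J. Nonlinear Var. Anal. **6**, 165–183 (2022)
7. Yang, M., Li, T., Xu, G.: Continuity of the solutions sets for parametric set optimization problems. J. Inequal. Appl. **2024**, 62 (2024)
8. Meng, X.: Stability of solution sets for parametric set-valued optimization problems (in Chinese). Acta Sci. Nat. Univ. Sunyatseni **64**(5), 154–162 (2025)
9. Arrow, K.J., Barankin, E.W., Blackwell, D.: Admissible points of convex sets. In: Contributions to the Theory of Games II, pp. 87–91. Princeton University Press, Princeton (1953)
10. Warburton, A.R.: Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives. J. Optim. Theory Appl. **40**, 537–557 (1983)
11. Komiya, H.: Inverse of the Berge maximum theorem. Econ. Theory **9**, 371–375 (1997)
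12. Gerth, C., Weidner, P.: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. **67**, 297–320 (1990)
13. Khushboo, Lalitha, C.S.: Scalarizations for a set optimization problem using generalized oriented distance function. Positivity **23**, 1195–1213 (2019)
14. Lutwak, E.: Containment and circumscribing simplices. Discrete Comput. Geom. **19**, 229–235 (1998)
15. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)
16. Aubin, J.-P., Cellina, A.: Differential Inclusions. Springer, Berlin (1984)
17. Haimes, Y.Y., Lasdon, L.S., Wismer, D.A.: On a bicriterion formulation of the problems of integrated system identification and system optimization. IEEE Trans. Syst. Man Cybern. **1**, 296–297 (1971)
18. Fulkerson, D.R.: Blocking and anti-blocking pairs of polyhedra. Math. Program. **1**, 168–194 (1971)
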